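# Robust PCA under an Unknown Corruption Profile: Recovering Every Reliable Submatrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a low-rank matrix whose entries are corrupted with unequal, unknown probabilities. Existing local coherence guarantees require every entry to be uncorrupted with sufficient probability. We place no condition on these probabilities, so most rows and columns may be entirely corrupted. For symmetric errors and matrices with independent isotropic factors of small polynomial rank, we give a polynomial-time algorithm that either reports an entry or abstains. Every reported entry is accurate to the requested precision, and exact for fixed-point data. The algorithm recovers all but a vanishing fraction of every $m\times m$ submatrix whose entries are uncorrupted with probability at least $n^{\epsilon}/\sqrt m$. It is told neither the size nor the location of the submatrix, and $m$ may be far below $\sqrt n$. Up to the factor $n^\epsilon$, this threshold is necessary even when the location is known. Without a limit on computation, we prove the corresponding result for every low-rank matrix.

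## 1 Introduction

In robust Principal Component Analysis (PCA), one observes an $n\times n$ matrix

$$M=L+S, \tag{1}$$

where $L$ has rank $r$ and $S$ contains errors, and seeks $L$. The standard method is the convex program Principal Component Pursuit (PCP) [1, 2]. Zhang, Zhou and Liang [3] gave each entry its own corruption probability $\rho_{ij}$. For errors with random signs, they proved that PCP is exact if

$$1-\rho_{ij}\ \ge\ \max\Big\{C_0\sqrt{\frac{\mu_{ij}r}{n}}\log n,\ n^{-3}\Big\}\qquad\text{for all }i,j, \tag{2}$$

where $\mu_{ij}$ is the local coherence of $L$.

Their aim was to understand the robustness of individual entries. However, (2) must hold everywhere. If it fails in one part of the matrix, the theorem says nothing about the other parts.

Suppose instead that some $m\times m$ submatrix satisfies (2) at its own size, with $m$ in place of $n$. An observer who knew its location could run PCP on it. We ask whether it can be recovered without this knowledge, whatever the corruption probabilities are elsewhere. There are exponentially many possible locations, and the rest of the matrix may contain decoys whose errors are small but nonzero. For $m\ll\sqrt n$, the search also resembles the planted clique problem.

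**Our Contribution.** We show that not knowing the location costs very little.

- For random factors, one polynomial-time algorithm recovers almost all of every submatrix that exceeds its own threshold by a factor $n^\epsilon$. For a completely general profile, the probabilities $1-\rho_{ij}$ of the unreported entries sum to $O(n^{3/2+\epsilon})$ (Theorem 1).
- For every rank-$r$ matrix, with no incoherence assumption, an inefficient estimator attains the threshold $\sqrt{r\log n/m}$ on all submatrices at once (Theorem 2).
- The dependence on $m$ is optimal (Theorem 3).

The main difficulty is that reliable rows and columns must be selected from the data, and this selection could bias their factors. We use randomized selection rules that barely change the conditional law of the factors. A random-walk argument then shows that the algorithm can either improve its accuracy or substantially shrink its search.

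Theorem 1 does not subsume [3]. It needs random factors and rank at most $n^c$, and it loses $n^\epsilon$ where [3] loses a logarithm.

**Related Work.** Dense errors with random signs were treated in [4, 5], and oblivious noise with a uniform lower bound on the inlier probability in [6]. Entries or columns that are always corrupted are allowed in [2, 5, 7], but they must form a small fraction of the matrix. To our knowledge, no earlier polynomial-time guarantee covers an arbitrary unknown profile.

Entry-specific bounds are known for matrix completion [8, 9], where the reliable entries are identified in the input. Kelner et al. [10] complete most rows and columns under uniform sampling. Ailon, Chen and Xu [11] recover large clusters in the presence of unrecoverable small ones. Chen [12] connects robust PCA of coherent matrices to planted clique.

We borrow several ideas: alternating regression on fresh samples [13], likelihood-ratio control of adaptive selection [14], entropy increments of random walks [15], random metric partitions [16], and the use of common neighbors to locate dense subgraphs [17]. Theorem 2 counts sign patterns [18], as in [19].

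## 2 Main Result

### 2.1 Problem Statement

In the **symmetric error model**, the entries of $S$ are independent of each other and of $L$, and each is symmetric about zero. Their distributions are otherwise arbitrary and unknown, and the values $\pm\infty$ are allowed. This includes the random sign model of [3] with arbitrary fixed magnitudes. An entry is *clean* if $S_{ij}=0$, and we write

$$p_{ij}=1-\rho_{ij}=\mathbb P(S_{ij}=0).$$

In the **random factor model**, $L_{ij}=x_i\cdot y_j$. The $2n$ vectors $x_i,y_j\in\mathbb R^r$ are independent, and each of them, denoted $z$, satisfies

$$\mathbb E\,zz^*=I,\qquad \|z\|^2\le R:=\mu r. \tag{3}$$

They need not be centered or identically distributed. Examples are random sign vectors and uniform vectors on the sphere of radius $\sqrt r$. Random coordinate vectors scaled by $\sqrt r$ give bipartite cluster matrices.

We write $\|\cdot\|$ for the Euclidean or spectral norm. In running times, we treat real arithmetic, $\tanh$, eigendecomposition and semidefinite programming as exact polynomial-time primitives.

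### 2.2 Main Theorems

**Theorem 1.** *For every $\epsilon\in(0,1/2)$ there are $c>0$ and a randomized algorithm with running time $n^{O(1/\epsilon)}$ such that the following holds. Assume both models above, with $\mu r\le n^c$, and let $b\le n^c$ be a positive integer. Given $M,r,\mu,b$, the algorithm outputs a set $F\subseteq[n]^2$ and values $\hat L_{ij}$ on $F$. For large $n$, with probability at least $1-n^{-10}$:*

*(a) $|\hat L_{ij}-L_{ij}|<2^{-b-1}$ for every $(i,j)\in F$. Thus rounding gives exact values if the entries of $L$ are multiples of $2^{-b}$.*

*(b) Every submatrix $A\times B$ satisfying*

$$p_{ij}\ge \frac{n^\epsilon}{\sqrt{\min(|A|,|B|)}}\qquad\text{for all }(i,j)\in A\times B \tag{4}$$

*has at most $n^{-c}|A||B|$ entries outside $F$.*

*(c) Every submatrix $A\times B$ satisfies*

$$\sum_{(i,j)\in (A\times B)\setminus F}p_{ij}\ \le\ n^{1/2+\epsilon}(|A|+|B|).$$

Part (b) requires nothing of the profile outside $A\times B$. Part (c) applies even when the reliable entries form no submatrix at all.

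If computation is unrestricted, the assumptions on the factors can be dropped.

**Theorem 2.** *There is an estimator $\hat L$, depending only on $M$ and $r$, with the following property. For every $L$ of rank at most $r$, under the symmetric error model, with probability at least $1-n^{-10}$, all nonempty $A,B$ satisfy*

$$\frac1{|A||B|}\sum_{(i,j)\in A\times B}p_{ij}\,\mathbb I\{\hat L_{ij}\ne L_{ij}\}\ \le\ C\sqrt{\frac{r\log n}{\min(|A|,|B|)}}.$$

The next result shows that the square root of the submatrix size is the right scale.

**Theorem 3.** *Let $r=1$, with independent uniform signs as factors. Fix $A\times B$ and put $m=\min(|A|,|B|)$. There is a symmetric error model with $p_{ij}\ge 1/(20\sqrt m)$ on $A\times B$ under which every estimator misses each entry of $A\times B$ with probability at least $0.45$. This holds even if it knows $A$, $B$ and all error distributions.*

Taking $m=n$ shows that the exponent $3/2$ given by Theorem 1(c) is also optimal.

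### 2.3 Implication on Hidden Submatrices

Theorem 1 recovers almost all of a clean block of side $n^{2\epsilon}$, even if every other entry is corrupted. This does not conflict with planted clique. Informally, concealing the block requires many small errors elsewhere. Those entries then determine $L$ more accurately, until their errors no longer look small. The matrix in the planted clique argument of [12] is supported on the clique, so the rest of the matrix carries no such information.

### 2.4 Recovery from Errors and Partial Observation

Suppose entry $(i,j)$ is observed with unknown probability $\alpha_{ij}$, independently of everything else. Fill each missing entry with $+\infty$ or $-\infty$ by a fair coin. Theorems 1 and 2 then apply with $p_{ij}=\alpha_{ij}(1-\rho_{ij})$. This is a local version of the condition in [3, Remark 1].

## 3 Proof of Theorem 1

We call rows and columns *vertices* and write $z_v$ for the factor of vertex $v$. We describe the algorithm, state its key properties, and then follow a reliable submatrix through its search. The lemmas and propositions are proved in the appendices.

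Put

$$\kappa=n^{\epsilon/4000},\quad K=\kappa^{1000},\quad \zeta=\kappa^{-320},\quad T=b+\lceil\log_2 n\rceil,\quad s_0=\lceil16000/\epsilon\rceil .$$

Thus $n^\epsilon=K^4$. The algorithm has levels $\ell=0,\dots,T$, with accuracies $\theta_0=1$ and $\theta_\ell=2^{-\ell}\kappa^{-16}$ for $\ell\ge1$. At level $\ell$ we use

$$\tau=\theta_\ell/\zeta,\qquad \omega=\begin{cases}\kappa^{20}&\ell=0\\ \kappa&\ell\ge1,\end{cases}\qquad t=2\lceil\omega^{10}\rceil,\qquad \delta=\omega^{-15}.$$

The symbols $\lesssim$ and $\tilde O$ hide a factor $(RT)^{C}$ with $C$ absolute. We choose $c$ so small that these factors are below $\kappa^{1/10}$ and $(T\log^2n)^{s_0+2}\le\kappa$. We write "w.o.p." when the failure probability is $e^{-\Omega(\log^2n)}$.

Let $\psi=\tanh$. Since $|(\log\psi')'|\le2$, for $|u|\le\tau$ we have

$$\tau\psi\Big(\frac{s+u}\tau\Big)=\tau\psi\Big(\frac s\tau\Big)+\psi'\Big(\frac s\tau\Big)u\,\big(1+O(|u|/\tau)\big). \tag{5}$$

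### 3.1 The Search Procedure

A *node* consists of a vertex set $U$, a level $\ell$, and estimates $\hat z_v$ for $v\in U$. The root has all $2n$ vertices, level $0$, and $\hat z=0$. Nodes with no rows or no columns are discarded. A node at level $T$ reports $\hat z_i\cdot\hat z_j$ for all its rows $i$ and columns $j$.

To expand any other node, let $m_1,m_2$ be its numbers of rows and columns. Put

$$\lambda_v=\frac{K\cdot(\text{number of vertices of }U\text{ on the side opposite }v)}{\sqrt{\min(m_1,m_2)}},\qquad \Delta_v=K^2\lambda_v.$$

Then $\lambda_v$ is at least $K$ times the square root of the opposite side's size, and

$$\lambda_{\rm row}\lambda_{\rm col}=K^2\max(m_1,m_2).$$

**Step 1: batch.** Put each vertex of $U$ into a batch $\mathcal B$ independently with probability $1/\kappa$. The other vertices are *fresh*. Below, sums over $u$ range over batch vertices opposite $v$. For $v\in U$ define

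$$\hat Q_{vu}=\psi'\Big(\frac{M_{vu}-\hat z_v\cdot\hat z_u}{\tau}\Big),\qquad \hat D_v=\lambda_v+\sum_u\hat Q_{vu},\qquad \hat P_{vu}=\frac{\hat Q_{vu}}{\hat D_v}.$$

Thus $\hat P$ is a random walk that is killed at $v$ with probability $\lambda_v/\hat D_v$.

Give each entry an independent uniform color in $\{0,\dots,t+2\}$. Let $\chi^s_{vu}$ equal $t+3$ if its color is $s$, and $0$ otherwise. Put $\hat D_v^s=\lambda_v+\sum_u\chi^s_{vu}\hat Q_{vu}$.

**Step 2: initial vectors.** If $\ell\ge1$, set $a_j^0=\hat z_j$ for batch columns $j$. If $\ell=0$, choose vectors $a_j^0\in\mathbb R^n$ by solving

$$\begin{aligned}\text{maximize}\quad&\sum_i\hat D_i^0\,\Big\|\frac{\tau}{\hat D_i^0}\sum_j\chi^0_{ij}\psi(M_{ij}/\tau)\,a_j\Big\|^2\\ \text{subject to}\quad&\|a_j\|^2\le R\ \text{ for all }j,\qquad \sum_j\hat D_j^0\big(\|a_j\|^2-r-\omega^{-14}\big)\le0,\\ &\sum_j\chi^0_{ij}\hat Q_{ij}\,a_ja_j^*\preceq(1+\omega^{-14})\hat D_i^0\, I\ \text{ for all }i.\end{aligned} \tag{6}$$

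Here $i,j$ range over batch rows and columns. This is a semidefinite program in the Gram matrix of the $a_j$.

**Step 3: regression.** For $s=1,\dots,t+2$, update the rows of $U$ if $s$ is odd and its columns if $s$ is even:

$$a_v^s=\hat z_v+\frac{\tau}{\hat D_v^s}\sum_u\chi^s_{vu}\,\psi\Big(\frac{M_{vu}-\hat z_v\cdot a_u^{s-1}}{\tau}\Big)a_u^{s-1}. \tag{7}$$

At level $0$ the terms involving $\hat z_v$ vanish. Put $t_v=t$ for columns and $t_v=t+1$ for rows.

**Step 4: clusters.** Let $\hat\pi_v=\hat P^{t_v}(v,\cdot)$, a measure on the batch columns. We use the following result [16]. In polynomial time, a $k$-point pseudometric space can be randomly partitioned into sets of diameter at most $h$, so that points at distance $d$ are separated with probability $O(d\log(k+1)/h)$. Apply it to $\mathcal B$, with distance $\|\hat\pi_v-\hat\pi_{v'}\|_1$ and $h=1/\omega$.

A vertex $o$ in a cluster $\mathcal C$ is an *anchor* if

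$$\|\hat\pi_o\|_1\ge1-1/\omega,\qquad \hat P(o,\mathcal C)\ge1-1/\omega,$$

and, at level $0$, the matrix $\hat\Sigma_o=\sum_u\hat P_{ou}a_u^{t_u}(a_u^{t_u})^*$ has trace at least $r-1/\omega$. A cluster is *good* if it contains an anchor. Fix one anchor in each good cluster.

**Step 5: labels.** Each fresh vertex $v$ draws $\lceil\omega\log^2n\rceil$ independent steps from $\hat P(v,\cdot)$. If all of them land in one good cluster, that cluster is its label. Otherwise its label is its own name. Labels are encoded as distinct binary strings of length $O(\log n)$.

The node has three kinds of children, all consisting of fresh vertices.

- **Refinement.** For each good cluster, take the vertices with that label and increase the level by one. The new estimates are $a_v^{t+1}$ for rows and $a_v^{t+2}$ for columns. At level $0$, multiply them by $J^*$, where $J$ contains the top $r$ eigenvectors of $\hat\Sigma_o$.
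- **Split.** For each bit position and bit value, take the rows whose label has that value and the columns whose label has the other value.
- **Filter.** Keep one side, and keep each vertex $v$ on the other side independently with probability $\min(1,g_v)$. For each side there is a child with $g_v=\kappa^2\hat D_v/\Delta_v$. For each batch vertex $k$ there is also a child filtering the side of $k$, with

$$g_v=K^{-7}\sum_u\hat Q_{vu}\hat Q_{uk}\,\mathbb I\{\hat D_u\le4\Delta_u\}. \tag{8}$$

Splits and filters inherit the level and the estimates. The search explores all paths with at most $s_0$ splits and filters. We repeat it $n^3$ times with independent coins, and let $F$ be the set of all reported entries.

Refinement children are disjoint, and each node has $O(n)$ other children. Each search therefore has at most $(Cn^2T)^{s_0+1}$ nodes, which proves the running time.

### 3.2 Key Properties

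Every level-$0$ node is called *valid*, and there we put $z_v'=z_v$. A node at level $\ell\ge1$ is valid if some matrix $G$ satisfies

$$\|G^*G-I\|\le(2-2^{1-\ell})\kappa^{-15},\qquad \|\hat z_v-z_v'\|\le\theta_\ell\ \text{ for all }v\in U, \tag{9}$$

where $z_i'=Gx_i$ and $z_j'=(G^*)^{-1}y_j$. At a valid node, $|\hat z_i\cdot\hat z_j-L_{ij}|\le5R\theta_\ell$.

For the analysis, define $Q_{ij}=\psi'(S_{ij}/\tau)$. This depends only on $|S_{ij}|$. It equals $1$ on clean entries and does not increase with the level. Define $D_v,P,\pi_v$ as above, with $Q$ in place of $\hat Q$. Also put

$$P^{(s)}_{vu}=\chi^s_{vu}P_{vu},\quad \eta_v=\frac{\lambda_v}{D_v},\quad \Lambda=\sum_{v\in U}\lambda_v,\quad N=\sum_{i,j\in U}Q_{ij},\quad N_{\mathcal B}=\sum_{i,j\in\mathcal B}Q_{ij}.$$

Let $Q(v,U)$ be the total weight joining $v$ to $U$.

At a valid node,

$$e^{-10R\zeta}Q_{vu}\le\hat Q_{vu}\le e^{10R\zeta}Q_{vu}. \tag{10}$$

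We analyze a modified search in which $\hat Q$ is always clipped to this interval. It coincides with the actual search as long as all nodes are valid.

**Lemma 1.** *Each node has a history $\mathcal H$, which determines $U$ and all error magnitudes, with the following properties. Given $\mathcal H$, the factors $z_v$, $v\in U$, are independent and satisfy*

$$\|\mathbb E[z_vz_v^*\mid\mathcal H]-I\|\lesssim\kappa^{-300}.$$

*The error signs within $U$ are independent and uniform, also given these factors and their estimates.*

**Lemma 2.** *Given $\mathcal H$, the following hold w.o.p. for all $v\in U$, all $P',P''\in\{P,P^{(0)},\dots,P^{(t+2)}\}$, and both choices $Z_u=I$ and $Z_u=z_uz_u^*$:*

$$Q(v,U)\le2\kappa D_v, \tag{11}$$

$$\sum_uP'_{vu}Z_u=(1-\eta_v)I+\tilde O(\delta),\qquad (P'\eta)_v=(P\eta)_v+\tilde O(\delta), \tag{12}$$

$$\sum_k\Big\|\sum_uP'_{vu}P''_{uk}Z_u-(P^2)_{vk}I\Big\|\lesssim\delta. \tag{13}$$

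**Lemma 3.** *Every batch satisfies*

$$\sum_{v\in\mathcal B}D_v(1-\|\pi_v\|_1)\le(t+1)\Lambda,$$

$$\sum_{i,j\in\mathcal B}Q_{ij}\|\pi_i-\pi_j\|_1\le2N_{\mathcal B}\sqrt{\frac{\log n}t}+(t+1)\Lambda.$$

**Lemma 4.** *W.o.p., every $A\times B$ contains at least $\frac12\sum_{A\times B}p_{ij}-(|A|+|B|)\log^2n$ clean entries. On this event, suppose $p_{ij}\ge p$ on $A\times B$ and $p|A|\ge\kappa$. Then all but $\tilde O(1/p)$ columns of $B$ have at least $p|A|/4$ clean entries in $A$. The same holds with rows and columns exchanged.*

### 3.3 Accuracy and Progress

**Proposition 1.** *The probability that a node is valid and has an invalid child is $e^{-\Omega(\log^2n)}$, conditionally on its history.*

Call an expansion *typical* if the w.o.p. events in Lemma 2 and Appendix A hold. Sum the conditional failure probabilities over the nodes that are reached, of which there are polynomially many. It follows that w.o.p. all nodes are valid and all expansions are typical, in all repetitions. Since $5R\theta_T<2^{-b-1}$, this proves Theorem 1(a).

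Call a node *dense* if $N\ge K\Lambda$, and *sparse* otherwise.

**Proposition 2.** *Fix the data and a valid dense node. Over the coins of its expansion, the probability is $\tilde O(1/\kappa)$ that the expansion is typical and*

$$\sum_{\substack{i,j\text{ fresh}\\ \text{with different labels}}}Q_{ij}>N/\kappa.$$

Thus a dense node either improves an entry or places it in a child of much smaller total weight.

### 3.4 Following a Submatrix through the Search

Fix data satisfying Lemma 4. Suppose that (b) or (c) fails for the current $F$. We show that, with probability at least $1/2$, the next search either reports a new entry or meets an invalid node or an atypical expansion.

For weights $w$ supported outside $F$, define

$$\Phi(A',B')=\frac{\sum_{A'\times B'}w_{ij}}{|A'|+|B'|}.$$

If (c) fails, take $w_{ij}=p_{ij}$ on the unreported entries of the offending submatrix. Its value of $\Phi$ is at least $\Phi_0=K^4\sqrt n$.

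If (b) fails, averaging gives an $m\times m$ submatrix with $p_{ij}\ge p:=K^4/\sqrt m$ in which at least a fraction $n^{-c}\ge1/\kappa$ is unreported. Take $w_{ij}=p$ on those entries. Its value of $\Phi$ is at least $\Phi_0=pm/(2\kappa)$. Note that $m\ge K^8$, because $p\le1$.

We follow a shrinking submatrix $A'\times B'$ down the tree while keeping $\Phi\ge\Phi_0/\kappa$. Each step will have one of two outcomes, except with probability $\tilde O(1/\kappa)$:

1. a refinement, which multiplies $\Phi$ by at least $(1-1/T)^2$; or
2. a split or filter, which divides $\Phi$ by at most $T\log^2n$ and divides $m_1m_2N$ by at least $\kappa$.

By Markov's inequality, removing the batch from a given submatrix loses at most a fraction $1/T$ of its weight, except with probability $2T/\kappa$. We use this in every case below.

**Dense nodes.** Suppose at least a fraction $1-1/T$ of the remaining weight joins equal labels. The refinement children are disjoint, so averaging gives one with outcome 1. Otherwise, one of the $O(\log n)$ splits retains a fraction $\Omega(1/(T\log n))$ of the weight. All entries of a split join different labels, so Proposition 2 gives outcome 2.

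**Sparse nodes.** By symmetry, assume $m_1\le m_2$. Sparseness means

$$N<2Km_1\lambda_{\rm row}=2Km_2\lambda_{\rm col}.$$

Call $v$ *heavy* if $Q(v,U)\ge\Delta_v$, and *light* otherwise. At least a third of the weight of $A'\times B'$ lies in its heavy rows, in its heavy columns, or in its light submatrix $A''\times B''$.

In the first two cases, use the filter $g_v=\kappa^2\hat D_v/\Delta_v$ on the corresponding side. By (11), it keeps every fresh heavy vertex. By sparseness, it keeps an expected fraction $O(\kappa^2/K)$ of that side. Markov's inequality gives outcome 2.

The third case is impossible if we started from (c). A light column has at most $\Delta_{\rm col}\le K^3\sqrt n$ clean entries in $U$. Lemma 4 would then contradict $\Phi(A'',B'')\ge K^4\sqrt n/(3\kappa)$.

If we started from (b), then $\Phi(A'',B'')\le p\min(|A''|,|B''|)$ shows that both sets have size at least $m/(6\kappa^2)$. W.o.p. the batch contains at least $m/\kappa^4$ vertices of each. By Lemma 4, some column $k\in B''\cap\mathcal B$ is clean on a set $A_k\subseteq A''\cap\mathcal B$ with $|A_k|\ge pm/(4\kappa^4)$.

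Apply Lemma 4 again, to $A_k\times B''$. All but $\tilde O(1/p)$ columns of $B''$ have at least

$$p|A_k|/4\ \ge\ K^8/(16\kappa^4)$$

clean entries in $A_k$. The rows of $A_k$ are light, so they satisfy the indicator in (8). The filter for $k$ therefore keeps all such fresh columns. The discarded columns carry weight $\tilde O(m)$, which is negligible compared with the weight $\Omega(pm^2/\kappa^4)$ of $A''\times B''$.

By (11), each row satisfying the indicator has $Q(u,U)\le16\kappa\Delta_{\rm row}$. Since $k$ is light,

$$\sum_vg_v\le64\kappa K^{-7}\Delta_{\rm row}\Delta_{\rm col}=64\kappa m_2/K.$$

Markov's inequality again gives outcome 2.

**Termination.** The quantity $m_1m_2N$ starts at most $n^4\le\kappa^{s_0}$ and never increases. By our choice of $c$, up to $T$ refinements and $s_0$ other steps keep $\Phi\ge\Phi_0/\kappa$. Lemma 4 then gives $N>1$, so fewer than $s_0$ steps have outcome 2.

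The path thus reaches level $T$ with $\Phi>0$ and reports a new entry. Its total failure probability is $\tilde O(1/\kappa)<1/2$.

There are only $n^2$ entries. After $n^3$ repetitions, w.o.p. either no violation remains or some node or expansion was exceptional. Section 3.3 excludes the latter w.o.p. This proves (b) and (c). ∎

## 4 Conclusion

For random low-rank matrices with symmetric errors, the corruption threshold is local. A submatrix that exceeds the threshold for its own size by $n^\epsilon$ can be recovered almost entirely in polynomial time, regardless of the profile elsewhere. Statistically, locality holds for every low-rank matrix.

The algorithm establishes tractability and is not practical. It remains open whether the bound of Theorem 2 can be approached efficiently on all submatrices, or for fixed incoherent matrices. Replacing $n^\epsilon$ by a polylogarithm is also open.

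# Supplementary Materials

## A Proofs in Theorem 1

Fix a valid node and write $\theta=\theta_\ell$. By (9), the estimates (12) and (13) also hold with $z'_u$ in place of $z_u$. By (10) and (12),

$$\hat D_v^s=(1+\tilde O(\delta))D_v,\qquad \|\hat\pi_v-\pi_v\|_1\lesssim t\zeta\lesssim\omega^{-5}.$$

### A.1 Analysis of the Regression Steps

At level $0$, put

$$h_v^s=a_v^s,\qquad \bar h_v=0,\qquad \mathcal T(H)=H.$$

At other levels, put

$$h_v^s=(a_v^s-z_v')/\theta,\qquad \bar h_v=(\hat z_v-z_v')/\theta,\qquad \mathcal T(H)=-H^*.$$

Define the matrix-valued functions $W_u^s=h_u^s(z_u')^*$ and $H^s=P^{(s)}W^{s-1}$.

**Lemma 5.** *W.o.p., every vertex updated in step $s$ satisfies $\|h_v^s\|\le15R^2$ and*

$$h_v^s=\mathcal T(H_v^s)z_v'+\eta_v\bar h_v+\tilde O(\delta). \tag{14}$$

*For $s\ge2$, it also satisfies*

$$h_v^s=\mathcal T^s\big((P^sW^0)_v\big)z_v'+\tilde O(\omega^{-5})+\tilde O\big(1-(P^s\mathbf 1)_v\big). \tag{15}$$

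*The last term is absent at level $0$.*

*Proof.* We use induction on $s$, assuming the norm bound for earlier steps. Expand (7) by (5).

The vectors $a_u^{s-1}$ do not depend on the error signs of color $s$. By Lemma 1 and the vector Hoeffding inequality, w.o.p.

$$\frac{\tau}{\hat D_v^s}\Big\|\sum_u\chi_{vu}^s\psi(S_{vu}/\tau)a_u^{s-1}\Big\|\lesssim\frac{\tau t}{K}\le\theta\delta.$$

Therefore

$$a_v^s=\hat z_v+\sum_uP^{(s)}_{vu}\big(L_{vu}-\hat z_v\cdot a_u^{s-1}\big)a_u^{s-1}+\tilde O(\theta\delta).$$

At level $0$, this is (14). At other levels, $\theta\le\delta$ and

$$L_{vu}-\hat z_v\cdot a_u^{s-1}=-\theta\big(\bar h_v\cdot z_u'+z_v'\cdot h_u^{s-1}\big)+\tilde O(\theta^2).$$

Substituting this and using (12) gives (14).

Now insert (14) into the definition of $H^{s+1}_v$. The main term is

$$\sum_k\mathcal T(W_k^{s-1})\sum_uP^{(s+1)}_{vu}P^{(s)}_{uk}z_u'(z_u')^*.$$

By (13), this equals $\mathcal T((P^2W^{s-1})_v)+\tilde O(\delta)$. Applying (13) again, with $Z_u=I$, replaces $P^2$ by $PP^{(s)}$. Together with (12), this gives

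$$\big\|H_v^{s+1}-\mathcal T((PH^s)_v)\big\|\le2\sqrt R\,(P\eta)_v+\tilde O(\delta).$$

Both $P$ and $\mathcal T$ are nonexpansive in the supremum norm, and $\sum_{k<s}P^k\eta=\mathbf 1-P^s\mathbf 1$. Iteration yields

$$\big\|H_v^s-\mathcal T^{s-1}((P^{s-1}H^1)_v)\big\|\le2\sqrt R\,\big(1-(P^s\mathbf 1)_v\big)+\tilde O(t\delta).$$

Since $\|H^1_v\|\le3R$, we get $\|H_v^s\|\le6R$. With (14), this proves the norm bound, with constants independent of $s$.

Finally, (13) gives $P^{s-1}H^1=P^sW^0+\tilde O(\delta)$ for $s\ge2$. Since $t\delta=O(\omega^{-5})$ and $\eta_v\le1-(P^s\mathbf 1)_v$, we obtain (15). ∎

At level $0$, the matrix constraint in (6), estimate (12) and Cauchy–Schwarz give $\|(P^{(0)}W^0)_i\|\le1+\tilde O(\omega^{-14})$ for every batch row. Hence (13) implies

$$\|(P^sW^0)_v\|\le1+\tilde O(\omega^{-14})\qquad(s\ge2). \tag{16}$$

### A.2 Proof of Proposition 1

Splits and filters inherit validity. Consider a good cluster $\mathcal C$ with anchor $o$, and put $\bar H=\sum_j\pi_o(j)W_j^0$.

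Every $u\in\mathcal C$ has $\|\pi_u-\pi_o\|_1=O(1/\omega)$ and $\|\pi_u\|_1\ge1-O(1/\omega)$. Since $t$ is even, (15) gives

$$h_u^{t_u}=\begin{cases}\mathcal T(\bar H)z_u'+\tilde O(1/\omega)&\text{for rows},\\ \bar Hz_u'+\tilde O(1/\omega)&\text{for columns}.\end{cases} \tag{17}$$

W.o.p. every fresh vertex labeled $\mathcal C$ has $\hat P(v,\mathcal C)\ge1-1/\omega$. The colors at a fresh vertex are independent of the clusters. Bernstein's inequality therefore gives, w.o.p. for all fresh $v$, all $s$ and all clusters,

$$P^{(s)}(v,\mathcal B\setminus\mathcal C)\le P(v,\mathcal B\setminus\mathcal C)+\tilde O(\delta).$$

Substitute (17) into $H_v^s$ and apply (12) and (14). Since $\mathcal T^2$ is the identity, (17) also holds for the final vectors of all fresh vertices labeled $\mathcal C$.

If $\ell\ge1$, put $G'=(I-\theta\bar H^*)G$. Then

$$(G'^*)^{-1}=(I+\theta\bar H)(G^*)^{-1}+\tilde O(\theta^2).$$

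Relative to $G'$, the new estimates have error $\tilde O(\theta/\omega)\le\theta_{\ell+1}$. Moreover, $\|G'^*G'-G^*G\|=\tilde O(\theta)\le2^{-\ell}\kappa^{-15}$. This proves (9) for the child.

If $\ell=0$, the second anchor condition, (12) and (17) show that

$$\hat\Sigma_o=\bar H\bar H^*+\tilde O(1/\omega)$$

in nuclear norm. The trace condition gives $\|\bar H\|_F^2\ge r-\tilde O(1/\omega)$. By (16), all $r$ singular values of $\bar H$ are then $1+\tilde O(1/\omega)$.

Thus $G=J^*\bar H$ satisfies $GG^*=I+\tilde O(1/\omega)$, and $(G^*)^{-1}=G+\tilde O(1/\omega)$. Since $1/\omega=\kappa^{-20}$, the child satisfies (9) at level $1$. ∎

### A.3 Proof of Proposition 2

We have $\mathbb EN_{\mathcal B}=N/\kappa^2$. Each row has $Q(i,U)\le m_2$, and density gives $N\ge K^2m_2$. By Chernoff's inequality, the batch rows satisfy $\sum_iQ(i,U)\ge N/(2\kappa)$ w.o.p. With (11), this gives

$$N_{\mathcal B}\ge N/(8\kappa^2),\qquad \Lambda\le\delta N_{\mathcal B}. \tag{18}$$

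**Most batch vertices are anchors.** Fix a batch and colors for which the w.o.p. bounds hold. We claim that, over the random partition,

$$\mathbb E\sum_{v\in\mathcal B\text{ not an anchor}}D_v\ \lesssim\ \omega^{-3}N_{\mathcal B}. \tag{19}$$

For the first anchor condition, this follows from Lemma 3 and Markov's inequality. By Lemma 3 and the partition guarantee, the expected $Q$-weight of separated batch pairs is $\tilde O(\omega^{-4}N_{\mathcal B})$. Markov's inequality then handles the second condition.

It remains to treat the trace condition at level $0$. For vector-valued functions on $\mathcal B$, put

$$\|f\|_D^2=\sum_vD_v\|f_v\|^2,\qquad (\mathcal Af)_v=\sum_uP_{vu}L_{vu}f_u.$$

The operator $\mathcal A$ is self-adjoint for this norm.

We first compare $\mathcal A$ with the operator inside the objective of (6). Given the factors, the entries

$$\chi_{ij}^0\big(\tau\psi(S_{ij}/\tau)+Q_{ij}L_{ij}\big)-Q_{ij}L_{ij}$$

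are independent, centered and bounded by $\tilde O(t\tau)$. By the matrix Bernstein inequality [20], their matrix has norm $\tilde O(t\tau\sqrt{\max(m_1,m_2)})$ w.o.p. Normalizing by $D$ reduces this to $\tilde O(t\tau/K)\le\delta$. The remainder in (5) is bounded entrywise by $\tilde O(\zeta)P^{(0)}$, and $P^{(0)}$ has norm at most $2$ by (12) and Schur's test. So the two operators differ by $\tilde O(\delta)$.

By (12) and (18), each side of the batch satisfies

$$\sum_vD_v=(1+O(\delta))N_{\mathcal B},\qquad \sum_vD_v\|z_v\|^2=(r+\tilde O(\delta))N_{\mathcal B}.$$

Thus $a_j=y_j$ is feasible in (6). Also $(\mathcal Ay)_i=(1-\eta_i)x_i+\tilde O(\delta)$. The optimizer consequently satisfies

$$\|\mathcal Aa^0\|_D^2\ge(r-\tilde O(\delta))N_{\mathcal B},\qquad \|a^0\|_D^2\le(r+\tilde O(\omega^{-14}))N_{\mathcal B}.$$

Jensen's inequality for the spectral measure of $\mathcal A^2$ gives, for $s=t,t+1$,

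$$\|\mathcal A^sa^0\|_D^2\ge\|\mathcal Aa^0\|_D^2\left(\frac{\|\mathcal Aa^0\|_D^2}{\|a^0\|_D^2}\right)^{s-1}\ge(r-\tilde O(\omega^{-4}))N_{\mathcal B}.$$

The sequence $\mathcal A^sa^0$ satisfies (14) exactly, with $P$ in place of $P^{(s)}$. The proof of (15) applies to it, so it is pointwise within $\tilde O(\omega^{-5})$ of $a^s$.

It follows that the $D$-weighted average of $\operatorname{tr}\hat\Sigma_v$ is at least $r-\tilde O(\omega^{-4})$. By (12), (15) and (16), every such trace is at most $r+\tilde O(\omega^{-5})$. Markov's inequality completes the proof of (19).

**Transfer to fresh vertices.** For all $v,v'\in U$, write $d(v,v')=\|\pi_v-\pi_{v'}\|_1$. Adding one vertex to the batch changes each row of $P$ by at most $2/K$ in $\ell_1$. It therefore changes each $\pi_v$ by $O(t/K)$. Over the choice of batch,

$$\mathbb E\,d(i,j)\le\mathbb E[d(i,j)\mid i,j\in\mathcal B]+O(t/K).$$

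Lemma 3 holds for every batch, and $\Lambda\le N/K$. Summing gives

$$\mathbb E\sum_{i,j\in U}Q_{ij}d(i,j)\lesssim\omega^{-5}N. \tag{20}$$

For a fresh pair $(i,j)$, take one step from each endpoint, reaching $u$ and $u'$. By (10), we may use $P$ in place of $\hat P$ at the cost of a constant factor. We sum three failure probabilities over fresh pairs with weights $Q_{ij}$, using (11) each time.

- Killed steps contribute at most $2\kappa\Lambda$.
- Steps reaching a non-anchor contribute at most $4\kappa^2\sum_{v\text{ not an anchor}}D_v$. By (19), the expectation is $\tilde O(\omega^{-3}N)$.
- For steps reaching different clusters, use $d(u,u')\le d(u,i)+d(i,j)+d(j,u')$. By (20) and the partition guarantee, the expected contribution is $\tilde O(\kappa\omega^{-4}N)$.

Compare every sample of $i$ with the first sample of $j$, and conversely. If none of these $\tilde O(\omega)$ comparisons fails, the labels agree. On typical expansions, the expected weight of pairs with different labels is therefore

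$$\tilde O\big((\omega^{-2}+\kappa\omega^{-3})N\big)=\tilde O(N/\kappa^2).$$

Markov's inequality proves the proposition. ∎

## B Proof of Theorem 2

A family of $q$ real quadratic polynomials in $k$ variables has at most $(Cq)^k$ sign patterns in $\{-1,0,1\}^q$ [18]. Hence the set $\mathcal Z_{AB}$ of sign patterns of matrices of rank at most $2r$ on $A\times B$ has size at most $e^{Ch_{AB}}$, where

$$h_{AB}=r(|A|+|B|)\log n.$$

Call a sign matrix $\sigma$ *balanced* if

$$\Big|\sum_{A\times B}\sigma_{ij}Z_{ij}\Big|\le C_1\sqrt{h_{AB}|A||B|}\qquad\text{for all }A,B\text{ and }Z\in\mathcal Z_{AB}.$$

For large $C_1$, Hoeffding's inequality, Chernoff's inequality and a union bound give two facts with probability at least $1-n^{-10}$. First, $\sigma=\operatorname{sgn}(S)$ is balanced. Second, the support of every $Z\in\mathcal Z_{AB}$ contains at least $\frac12\sum_{Z_{ij}\ne0}p_{ij}-C_1h_{AB}$ clean entries.

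Let $\hat L$ be any matrix of rank at most $r$ for which $\hat\sigma=\operatorname{sgn}(M-\hat L)$ is balanced. One exists, because $L$ qualifies. Put $Z=\operatorname{sgn}(L-\hat L)$.

By monotonicity of the sign, $(\hat\sigma_{ij}-\sigma_{ij})Z_{ij}\ge0$ everywhere. This product equals $1$ at each clean entry with $Z_{ij}\ne0$. Summing over $A\times B$ gives

$$\frac12\sum_{A\times B}p_{ij}\mathbb I\{\hat L_{ij}\ne L_{ij}\}\le2C_1\sqrt{h_{AB}|A||B|}+C_1h_{AB}.$$

If $h_{AB}\le|A||B|$, this proves the theorem. Otherwise its bound is trivial. ∎

## C Proof of Theorem 3

Assume $|B|=m$. Put $\gamma_{ij}=1/(8\sqrt m)$ on $A\times B$ and $\gamma_{ij}=1/(8\sqrt n)$ elsewhere. Let

$$\mathbb P(S_{ij}=2k)=\tanh(\gamma_{ij}/2)\,e^{-\gamma_{ij}|k|},\qquad k\in\mathbb Z.$$

Then $p_{ij}\ge1/(20\sqrt m)$ on $A\times B$. The relative entropy between this law and its shift by $\pm2$ is $\gamma_{ij}\tanh(\gamma_{ij}/2)\le\gamma_{ij}^2/2$.

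Fix $i\in A$ and reveal all factors except $x_i$. The two possible laws of $M$ have relative entropy at most $\sum_j\gamma_{ij}^2/2\le1/64$. By Pinsker's inequality, their total variation distance is below $0.1$. Any guess of $x_i$, and hence of $L_{ij}=x_iy_j$, is wrong with probability at least $0.45$. ∎

## D Proofs of Key Properties

We use the following form of Chernoff's inequality. If $X$ is a sum of independent variables in $[0,1]$, then $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$, so

$$\mathbb P\big(X\le\tfrac12\mathbb EX-s\big)\le e^{-s}. \tag{21}$$

### D.1 Proof of Lemma 1

Fix a path in one search. Write each error as its magnitude times an independent uniform sign.

For $v\in U$, let its *private data* $\Xi_v$ consist of $z_v$ and the signs and colors used on entries joining $v$ to earlier batches on the path. Let $\mathcal H$ contain:

- all error magnitudes;
- the vertex sets, earlier batches and random partitions on the path;
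- the private data of vertices in those batches;
- the signs and colors within each of those batches.

Then $\hat z_v$ is a function of $\mathcal H$ and $\Xi_v$.

We claim that, given $\mathcal H$, the $\Xi_v$ are independent, and each expansion changes their densities by a factor $\exp(\pm\tilde O(\kappa^{20}\zeta))$. Independence holds at the root.

In an expansion, first reveal the batch, its private data, its internal signs and colors, and its partition. This reveals nothing about the fresh vertices. It determines the good clusters and all batch quantities used by the filters. Next, append to each fresh $\Xi_v$ its independent signs and colors toward the new batch.

For a specified child, the fresh vertices now decide their membership independently. The probability that $v$ is kept depends on $\Xi_v$ only through the numbers $\hat Q_{vu}$. Replacing these by $Q_{vu}$ gives a probability that does not depend on $\Xi_v$.

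By (10), this replacement changes the probability of passing a filter by a factor $\exp(\pm\tilde O(\zeta))$. The same holds for every outcome of one walk step, including killing. Thus every event determined by the label changes by a factor $\exp(\pm\tilde O(\omega\zeta))$.

The likelihood of the child's vertex set factors over vertices, so Bayes' rule proves the claim. A path has at most $T+s_0$ expansions, and (3) gives the covariance bound. No sign between two vertices still in $U$ has been used on this path. ∎

### D.2 Proof of Lemma 2

Inequality (11) follows from (21) with $s=\lambda_v\ge K$. Now condition on the batch as well as $\mathcal H$.

In (12), the summands are independent over $u$. Their entries are bounded by $\tilde O(t/K)$, and their expected absolute values sum to at most $R$. Entrywise application of Bernstein's inequality gives deviation $\tilde O(\sqrt{t/K})\le\delta$ w.o.p. Lemma 1 bounds the bias.

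For (13), first fix $k\ne v$. The summands are again independent over $u$, and the two colors in each summand are independent. Their entries are bounded by

$$\xi=\frac{R(t+3)^2}{\lambda_{\rm row}\lambda_{\rm col}}=\frac{R(t+3)^2}{K^2\max(m_1,m_2)}.$$

Their expected absolute values sum to at most $R(P^2)_{vk}$. Bernstein's inequality and Lemma 1 bound the $k$th term, w.o.p., by

$$\tilde O\Big(\sqrt{\xi(P^2)_{vk}}+\xi+\delta(P^2)_{vk}\Big).$$

There are at most $\max(m_1,m_2)$ values of $k$, and $\sum_k(P^2)_{vk}\le1$. By Cauchy–Schwarz, the sum is $\tilde O(t/K+\delta)$. The term $k=v$, if present, is deterministically $\tilde O(t^2/K)\le\delta$. ∎

### D.3 Proof of Lemma 3

Since $\sum_{v\in\mathcal B}D_vP_{vu}\le D_u$, every $s\ge0$ satisfies

$$\sum_{v\in\mathcal B}D_v(P^s\eta)_v\le\sum_{v\in\mathcal B}D_v\eta_v\le\Lambda.$$

The first claim follows from $1-\|\pi_v\|_1=\sum_{s<t_v}(P^s\eta)_v$.

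For the second, assume $N_{\mathcal B}>0$. Let $X_0,X_1,\dots$ be the walk on $\mathcal B$ with weights $Q$ and no killing, started at a column chosen proportionally to its degree. Let $\tilde\pi_v$ be its $t_v$-step distribution from $v$. By reversibility, $\tilde\pi_v$ is also the law of $X_0$ given $X_{t_v}=v$.

Consider the mutual information increments

$$I_s=I(X_0;X_s\mid X_{s+1})=I(X_0;X_s)-I(X_0;X_{s+1}).$$

They are nonnegative and sum to at most $\log n$. Data processing and stationarity under a shift by two give $I_{s+2}\le I_s$. Hence $I_t\le2\log n/t$.

The pair $(X_{t+1},X_t)$ has law $Q_{ij}/N_{\mathcal B}$, so

$$I_t=\sum_{i,j\in\mathcal B}\frac{Q_{ij}}{N_{\mathcal B}}\,\mathrm{KL}(\tilde\pi_j\,\|\,\tilde\pi_i).$$

Pinsker's and Jensen's inequalities bound the average of $\|\tilde\pi_i-\tilde\pi_j\|_1$ by $2\sqrt{\log n/t}$. Finally, $\|\tilde\pi_v-\pi_v\|_1=1-\|\pi_v\|_1$, so the first claim accounts for killing. ∎

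### D.4 Proof of Lemma 4

For the first claim, apply (21) with $s=(|A|+|B|)\log^2n$ and take a union bound over $A,B$.

For the second, let $B_0$ be the set of exceptional columns. The first claim, applied to $A\times B_0$, gives

$$\tfrac14p|A||B_0|\le(|A|+|B_0|)\log^2n.$$

Since $p|A|\ge\kappa\ge8\log^2n$, we conclude that $|B_0|\le8\log^2n/p$. ∎
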